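\documentclass[12pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newcommand{\opt}{\operatorname{opt}}
\newcommand{\F}{\mathcal{F}}

\title{A short proof of the sharp bounds for online learning of smooth functions of a single variable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A learner predicts the values of an unknown absolutely continuous function $f:[0,1]\to\mathbb{R}$ with $\|f'\|_q\le 1$ at inputs chosen by an adversary, and pays the sum of the $(1+\epsilon)^{th}$ powers of its absolute errors. Geneson (2021) proved that the optimal worst-case loss is $\Theta(\epsilon^{-1/2})$, uniformly for $\epsilon\in(0,1)$ and $2\le q\le\infty$. We give a short, self-contained proof with explicit constants. The upper bound follows from a projection identity and a packing argument. The lower bound follows from a single potential function, for an adversary whose slopes perform a random walk stopped at $\pm1$.
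\end{abstract}

\noindent{\bf Keywords}: online learning, smooth functions, worst-case loss, potential functions

\section{Introduction}

We work in the model of online learning of real-valued functions from \cite{KL,Long}. A target $f$ is taken from a known class $\F$ of functions on $[0,1]$. On trial $t=0,1,\dots,m$, a deterministic algorithm $A$ is shown a point $x_t\in[0,1]$, makes a prediction $\hat y_t$, and is then told $f(x_t)$. For $p\ge1$ its loss is $\sum_{t=1}^m|\hat y_t-f(x_t)|^p$, so trial $0$ is free. Let $L_p(A,\F)$ be the supremum of this loss over all $f\in\F$ and all finite input sequences, and let $\opt_p(\F)=\inf_A L_p(A,\F)$.

For $1\le q\le\infty$, the class $\F_q$ consists of the absolutely continuous $f:[0,1]\to\mathbb{R}$ with $\|f'\|_q\le1$. In particular, $\F_\infty$ is the class of $1$-Lipschitz functions. The norms on $[0,1]$ increase with $q$, so
\begin{equation}\label{nest}
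\opt_p(\F_\infty)\le\opt_p(\F_q)\le\opt_p(\F_2)\qquad\text{for }2\le q\le\infty.
\end{equation}

For these values of $q$, Kimber and Long \cite{KL} showed that $\opt_p(\F_q)$ is infinite at $p=1$, equals $1$ for $p\ge2$, and is $O(\epsilon^{-1})$ for $p=1+\epsilon\in(1,2)$. Long \cite{Long} showed that at $p=1$ the optimal loss over $m$ trials is $\Theta(\sqrt{\log m})$. Geneson \cite{G} found the correct order $\Theta(\epsilon^{-1/2})$ for $p=1+\epsilon$, and his argument also appears in Geneson and Zhou \cite{GZ}. Later work treats $q<2$ \cite{GZ,Xie}, unbounded domains \cite{GSW}, and Lipschitz functions of several variables \cite{GZ,DMM}. We give a simpler proof of Geneson's theorem, in the following explicit form.

\begin{thm}\label{main}
For every $\epsilon\in(0,1)$ and every $q\in[2,\infty]$,
\[
\frac{1}{16\sqrt\epsilon}\le\opt_{1+\epsilon}(\F_q)\le\sqrt{\frac2\epsilon}.
\]
\end{thm}

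The upper bound in \cite{G,GZ} applies H\"older's inequality to two estimates quoted from \cite{KL}, one on the errors of linear interpolation and one on the distances between inputs. We keep this outline, but prove both ingredients in a few lines. For the first we change the algorithm, so that the estimate comes from expanding one square. For the second we use a packing argument.

The main simplification is in the lower bound. The adversary in \cite{G,GZ}, adapted from \cite{Long}, proposes perturbations at dyadic points and discards those that would break the Lipschitz condition. To count the discarded proposals, the proof introduces a second family of interpolating functions and bounds their energies by a double induction. It then has to estimate a series. Our adversary keeps its slopes on a finite grid in $[-1,1]$, so nothing is ever discarded. The analysis is then a comparison, on a single trial, between the loss and the decrease in a potential.

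\section{Short proofs of the sharp bounds}

This section contains the two halves of Theorem \ref{main}, neither of which relies on any earlier result about the model. We write $p=1+\epsilon$ throughout.

Our learner keeps an estimate of $f'$ and integrates it from the nearest previous input. Its update is a projection step of Kaczmarz \cite{Kac}, a type of update that Faber and Mycielski \cite{FM} used for $p=2$. Inequality \eqref{energy} below is the one that Kimber and Long \cite{KL} proved for linear interpolation. The packing argument is of a kind that is standard for nearest neighbor rules (see, e.g., \cite{KP}).

\begin{thm}\label{upper}
For $\epsilon\in(0,1]$, we have $\opt_{1+\epsilon}(\F_2)\le\sqrt{1+1/\epsilon}$.
\end{thm}

\begin{proof}
Let $f\in\F_2$. A repeated input can be answered correctly and then ignored, so we assume that $x_0,\dots,x_m$ are distinct. The learner maintains a step function $g_t$, starting from $g_1=0$. On trial $t\ge1$, let $u$ be an earlier input nearest to $x_t$, let $I$ be the interval between $u$ and $x_t$, and let $d_t$ be its length. The learner predicts and then updates by the rules
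\[
\hat y_t=f(u)+\int_u^{x_t}g_t,\qquad g_{t+1}=g_t+c\,\mathbf 1_I,\quad\text{where }c=\frac{f(x_t)-\hat y_t}{x_t-u}.
\]
Let $e_t=|\hat y_t-f(x_t)|$. Since $c$ is the mean of $f'-g_t$ on $I$, expanding the square gives
\[
\|f'-g_t\|_2^2-\|f'-g_{t+1}\|_2^2=c^2d_t=e_t^2/d_t.
\]
Summing over $t$, we get
\begin{equation}\label{energy}
\sum_{t=1}^m e_t^2/d_t\le\|f'\|_2^2\le1.
\end{equation}

Next, suppose that $k$ trials have $d_t\ge r$. Their inputs, together with $x_0$, are $k+1$ points of $[0,1]$ at pairwise distance at least $r$, so $r\le1/k$. Hence the $k^{th}$ largest of $d_1,\dots,d_m$ is at most $1/k$.

By \eqref{energy} we have $e_t^\epsilon\le d_t^{\epsilon/2}$. The Cauchy--Schwarz inequality and \eqref{energy} now give
\begin{equation}\label{cs}
\sum_{t=1}^m e_t^p\le\sum_{t=1}^m\frac{e_t}{\sqrt{d_t}}\,d_t^{p/2}\le\Big(\sum_{t=1}^m d_t^p\Big)^{1/2}\le\Big(\sum_{k=1}^m k^{-p}\Big)^{1/2},
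\end{equation}
and the last sum is at most $1+\int_1^\infty x^{-p}\,dx=1+1/\epsilon$.
\end{proof}

Together with \eqref{nest}, this gives the upper half of Theorem \ref{main}.

\begin{cor}
For $\epsilon\in(0,1)$ and $q\in[2,\infty]$, we have $\opt_{1+\epsilon}(\F_q)\le\sqrt{2/\epsilon}$.
\end{cor}

For the lower bound we take three ideas from \cite{Long,G}: querying midpoints in stages, answering with the farther of two candidate values, and keeping track of squared slopes. What changes is the rule that keeps the slopes bounded, and the way the loss is counted.

\begin{thm}\label{lower}
For $\epsilon\in(0,1]$, we have $\opt_{1+\epsilon}(\F_\infty)\ge\frac18\lfloor\epsilon^{-1/2}\rfloor$.
\end{thm}

\begin{proof}
Fix a learner and let $n=\lfloor\epsilon^{-1/2}\rfloor$, so that $n\ge1$ and $\epsilon\le n^{-2}$. The adversary first queries $0$ and $1$, and answers $0$ both times. At any later time, the inputs queried so far cut $[0,1]$ into \emph{gaps}. Each gap has a length $\ell$ and a slope $s$, which is the slope of the segment joining the revealed values at its ends. Call a gap \emph{active} if $|s|<1$.

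To \emph{split} an active gap, the adversary queries its midpoint. If $v$ is the average of the values at the two ends, it answers $v+\frac{\ell}{2n}$ or $v-\frac{\ell}{2n}$, choosing the sign so that the error is at least $\frac{\ell}{2n}$. The two halves get the slopes $s+\frac1n$ and $s-\frac1n$, in some order. By induction, every slope is a multiple of $\frac1n$ in $[-1,1]$. So whenever the adversary stops, the piecewise linear interpolant of its answers is a target in $\F_\infty$ consistent with the whole game.

Define the potential
\[
\Phi=\sum_{\text{gaps}}\ell^p(1-s^2),
\]
which starts at $1$. Since $1-2^{-\epsilon}\le\epsilon\le n^{-2}$, a split decreases $\Phi$ by
\[
\ell^p(1-s^2)-2\Big(\frac\ell2\Big)^p\Big(1-s^2-\frac1{n^2}\Big)
=\ell^p\Big((1-2^{-\epsilon})(1-s^2)+\frac{2^{-\epsilon}}{n^2}\Big)\le\frac{2\ell^p}{n^2}.
\]
Since $(2n)^\epsilon\le2^{n\epsilon}\le2$, the same split costs the learner at least
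\[
\Big(\frac{\ell}{2n}\Big)^p\ge\frac{\ell^p}{4n}=\frac n8\cdot\frac{2\ell^p}{n^2},
\]
which is at least $\frac n8$ times the decrease in $\Phi$.

The adversary plays in stages, splitting in each stage all gaps that were active when the stage began. After $k$ stages, every active gap has length $2^{-k}$, so there are at most $2^k$ of them. The other gaps contribute nothing to $\Phi$. Hence $\Phi\le2^k2^{-kp}=2^{-k\epsilon}$, and the total loss is at least
\begin{equation}\label{stages}
\sum_{\text{splits}}\Big(\frac{\ell}{2n}\Big)^p\ge\frac n8\,(1-2^{-k\epsilon}).
\end{equation}
As $k$ is arbitrary, the theorem follows.
\end{proof}

Since $\lfloor x\rfloor\ge x/2$ for $x\ge1$, another use of \eqref{nest} completes the proof of Theorem \ref{main}.

\begin{cor}
For $\epsilon\in(0,1)$ and $q\in[2,\infty]$, we have $\opt_{1+\epsilon}(\F_q)\ge\frac{1}{16\sqrt\epsilon}$.
\end{cor}

\section{Discussion}

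The proof of Theorem \ref{lower} suggests a way to read the exponent $\frac12$. At a uniformly random point of $[0,1]$, the slope performs a simple random walk with step $\frac1n$, stopped at $\pm1$. By the classical gambler's ruin formula, its expected remaining lifetime is $n^2(1-s^2)$, which motivates $\Phi$. The loss per stage is of order $\frac1n$ until either the walk stops, after about $n^2$ stages, or the factor $2^{-k\epsilon}$ becomes small, after about $1/\epsilon$ stages. The two times agree when $n$ is about $\epsilon^{-1/2}$. The same square root appears in the theorem of Mertens and Zamir \cite{MZ} on the maximal variation of a bounded martingale.

Geneson \cite{G} also proposed studying $p=1+\epsilon$ when the number of counted trials is limited to $m$. For $q\in[2,\infty]$, $\epsilon\in(0,1)$ and $m\ge2$, the proofs above show that the optimal loss is
\[
\Theta\Big(\sqrt{\min(1/\epsilon,\ \log m)}\Big),
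\]
with absolute constants. Indeed, the last sum in \eqref{cs} is at most $1+\min(1/\epsilon,\ln m)$. In the other direction, let $k=\lfloor\log_2m\rfloor$, and run $k$ stages of the adversary with $\eta=\max(\epsilon,1/k)$ in place of $\epsilon$. This takes at most $2^k\le m$ counted trials, and the right side of \eqref{stages} is at least $\eta^{-1/2}/32$. Lowering the exponent from $1+\eta$ to $1+\epsilon$ can only increase the left side, because $\frac{\ell}{2n}<1$.

We chose the constants in Theorem \ref{main} for brevity. In particular, the estimate from \cite{KL} used in \cite{G} gives a better constant in the upper bound for small $\epsilon$. Our arguments do not determine whether $\sqrt\epsilon\,\opt_{1+\epsilon}(\F_q)$ converges as $\epsilon\to0$, or how a limit would depend on $q$.

\end{document}
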